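# Output-input stability of generic affine systems with more than twice as many outputs as inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-input stability is a robust form of the minimum-phase property. For systems affine in controls, its characterization by the nonlinear structure algorithm requires a constant rank at every step. We extend this characterization by allowing the algorithm to be singular wherever a certain polynomial in the Taylor coefficients of the system does not vanish. For smooth systems with $m$ pointwise independent input vector fields and $p\ge 2m+1$ outputs, this polynomial generically vanishes nowhere. On an open and dense set of such systems, the input is a continuous function of the state and finitely many output derivatives, and output-input stability is equivalent to weak uniform 0-detectability alone. The bound $2m+1$ is sharp when the state dimension exceeds $m$.

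## 1 Introduction

A system is *output-input stable* if its state and input can be bounded in terms of its output and finitely many output derivatives, up to a transient due to the initial state. Liberzon, Morse, and Sontag [13] introduced this notion as a counterpart of the minimum-phase property that does not depend on normal forms. The bound on the state is a detectability property and can be verified with Lyapunov functions. The bound on the input is a question of system inversion.

For multivariable affine systems, Liberzon [11, Theorem 1] proved that output-input stability amounts to detectability together with termination of Hirschorn's structure algorithm [8], provided that two regularity assumptions hold at every step. The journal paper [12] removes one of them by using Singh's algorithm [16]. The other, a constant-rank assumption, remains there and in later work on global inversion such as [14, 17]. Examples in [11] show that a rank drop may or may not destroy output-input stability.

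Rank drops cannot in general be perturbed away. With $n$ states, $m$ inputs, and $p\ge m$ outputs, the first matrix of the algorithm can lose rank in a stable way as soon as $n>p-m$. We therefore ask when such singularities are harmless.

Theorem 1 below contains the theorem of [11], but imposes its assumptions only near the origin and the states that fail an algebraic nondegeneracy condition. If every state is nondegenerate, the algorithm is not needed at all. Theorem 2 concerns smooth systems with pointwise independent input vector fields and $p\ge m$. It shows that detectability is generically equivalent to output-input stability if and only if

$$p\ge\min\{2m+1,\;n+m\}.$$

For $2m+1\le p<n+m$, it also gives an open set of output-input stable systems for which both structure algorithms are singular at the first step.

The closest genericity result known to us is that of Busvelle and Gauthier [4]: in systems without controls, one unknown function is generically identifiable from three outputs, but not from fewer. Our dimension count (Lemma 3) follows the approach of that paper and of Gauthier and Kupka [5]. Such a count gives uniqueness of the input. Our main task is to obtain a bound on the input that remains valid near singular states. This is related to Joris's theorem that a function is smooth if its square and cube are [10], and to its algebraic proof by Amemiya and Masuda [1]. Our counterexample for $p\le 2m$ is built on Whitney's cross-cap [18].

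Section 2 collects definitions and known facts. Section 3 constructs an inverse at nondegenerate states, Section 4 proves the two theorems, and Section 5 gives further consequences.

## 2 Background and preliminary results

We consider systems

$$\dot x=f(x)+G(x)u,\qquad y=h(x) \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $m\le p$. The maps $f,G,h$ are $C^\infty$, with $f(0)=0$ and $h(0)=0$. The columns of $G$ are denoted by $g_i$, and $\mathbf y^N:=(y,\dot y,\dots,y^{(N)})$.

The system is *output-input stable* if there are $N\ge1$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$ such that every solution with a $C^{N-1}$ input satisfies

$$|(x(t),u(t))|\le\beta(|x(0)|,t)+\gamma\big(\|\mathbf y^N\|_{[0,t]}\big) \tag{2}$$

as long as it exists. Here $\|\cdot\|_{[0,t]}$ is the supremum norm. The system is *weakly uniformly 0-detectable*, or *detectable* for short, if such an estimate holds for $|x(t)|$ alone. It has the *input-bounding property* if

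$$|u(t)|\le\rho_1(|x(t)|)+\rho_2(|\mathbf y^N(t)|) \tag{3}$$

along all solutions, for some $N$ and $\rho_1,\rho_2\in\mathcal K_\infty$. A *continuous inverse of order $N$* on a set of states is a continuous map $\Psi$ such that $u=\Psi(x,\mathbf y^N)$ whenever $x$ lies in that set.

**Lemma 1** *The system (1) is output-input stable if and only if it is detectable and has the input-bounding property. A continuous inverse on $\mathbb R^n$ implies the input-bounding property.*

PROOF. The "if" part is [11, Lemma 2], obtained by substituting the detectability estimate into (3). For the converse, set $t=0$ in (2).

If $\Psi$ is a continuous inverse, the zero solution shows that $\Psi(0,0)=0$. Hence (3) holds with $\rho_1(r)=\rho_2(r)=r+\max\{|\Psi(x,Y)|:|x|,|Y|\le r\}$. □

We recall Hirschorn's algorithm on an open set $U$. Starting from $z_0=y$, it produces identities

$$z_j=M_j(x)\mathbf y^j=h_j(x)+J_j(x)u,$$

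in which the first $r_j$ rows of $J_j$ are independent and the others are zero. Write $z_j=(\bar z_j,\hat z_j)$ accordingly. The assumptions of [11] are the following.

ASSUMPTION 1. Each $L_{g_i}$ annihilates the last $p-r_j$ rows of $M_j$.

ASSUMPTION 2. The coefficient matrix of $u$ in $(\bar z_j,\dot{\hat z}_j)$ has constant rank $r_{j+1}$, attained on a fixed set of rows.

Invertible row operations depending smoothly on $x$ then turn $(\bar z_j,\dot{\hat z}_j)$ into $z_{j+1}$. Let $k^*\le\infty$ be the first index with $r_j=m$. For $j=0$, Assumption 2 requires $Dh\,G$ to have constant rank. The next lemma is the local content of the proof of [11, Theorem 1].

**Lemma 2** *Let Assumptions 1 and 2 hold at every step on an open set $U\ni0$. If $k^*<\infty$, there is a continuous inverse of order $k^*$ on $U$. If $k^*=\infty$, the system is not output-input stable.*

PROOF. In the first case, solve the equation for $\bar z_{k^*}$ for $u$.

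In the second case, $r_j$ is constant and less than $m$ for all $j\ge l$, for some $l$. By induction, $h_j(0)=0$ for all $j$. Starting at $x=0$, we can therefore choose a smooth input with $u(0)\ne0$ that keeps $\bar z_l=0$ for a short time. For $j\ge l$ the rank does not increase, so $\dot{\hat z}_j$ and $\bar z_{j+1}$ are linear combinations of $\bar z_j$ and $\hat z_{j+1}$ with smooth coefficients. Thus every time derivative of $\hat z_l$ is a combination of the $\hat z_j$, and vanishes at $t=0$. Reversing the first $l$ steps shows that $y$ and all its derivatives vanish at $t=0$. This contradicts (2). □

The following example shows what can replace the algorithm at a singular state.

EXAMPLE 1. For $\dot x=u$, $y=(x^2,x^3)$, the matrix $Dh\,G$ loses rank at $0$. Direct differentiation gives

$$6u^3-9\ddot y_1u+2y_2^{(3)}-3xy_1^{(3)}=0.$$

The leading coefficient of this cubic is constant, so (3) holds. Since $|x|=|y_1|^{1/2}$, the system is output-input stable. □

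## 3 Inversion at nondegenerate states

Our aim is to find monic equations, as in Example 1, for a large class of systems. We work with formal solutions over fields of characteristic zero. The variables of $f,G,h$ are written $X=(X_1,\dots,X_n)$, and $e_{[j]}$ denotes the $j$th coefficient of a power series $e$ in one variable.

A *trajectory* of $\sigma=(f,G,h)$ is a formal power series solution $x(s)$ of $x'=f(x)+G(x)u$, for some power series $u(s)$. Here $f,G,h$ are expanded at $x(0)$. The trajectory is *moving* if $x'(0)\neq0$. A *variation* along it is a power series solution $\xi$ of

$$\xi'=A\xi+G(x)v,\qquad A:=Df(x)+\sum_i u_iDg_i(x),$$

for some power series $v$.

Fix $k\ge1$. We consider two kinds of *ambiguity*:

- **(A1)** a moving trajectory $x$ and a trajectory $\tilde x$, with $x(0)\ne\tilde x(0)$ and $h(x)\equiv h(\tilde x)\pmod{s^k}$;
- **(A2)** a moving trajectory $x$ and a variation $\xi$, with $\xi(0)\ne0$ and $Dh(x)\xi\equiv0\pmod{s^k}$.

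Both depend only on the Taylor polynomials of order $k$ of $\sigma$ at the initial points. A moving trajectory whose output is constant modulo $s^{k+1}$ gives (A2), with $\xi=x'$.

Let $\mathcal P$ be the space of polynomials of degree at most $2k+1$ in each $X_i$. Let $\mathcal S=\mathcal P^{n+nm+p}$ be the space of systems with entries in $\mathcal P$.

**Lemma 3** *There is a polynomial $P_k$ on $\mathcal S$, with rational coefficients, that vanishes at every system in $\mathcal S$ having an ambiguity over a field of characteristic zero. Its real zero set has codimension at least $(p-2m)k-2n$.*

PROOF. Work first over $\mathbb C$. In (A1), fix $f,G$, the initial points $a\ne b$, and the first $k$ coefficients of both inputs. Choose a linear form $\ell$ with $\ell(x'(0))\neq0$ and $\ell(a-b)\ne0$. For $0\le j<k$, the polynomial $\phi=\ell(X-b)^k\ell(X-a)^j$ lies in $\mathcal P$, and $\phi(x)-\phi(\tilde x)$ has order exactly $j$. Hence (A1) imposes $pk$ independent linear conditions on $h$.

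In (A2), fix $f,G$, $a=x(0)$, $\xi(0)$, and the first $k$ coefficients of $u$ and $v$. The same conclusion follows with $\phi=\ell(X-a)^{j+1}$, where $\ell$ vanishes on neither $x'(0)$ nor $\xi(0)$.

Besides $f$ and $G$, each case has $2n+2mk$ parameters. The systems with an ambiguity thus form a constructible set, defined over $\mathbb Q$, of codimension at least $pk-2mk-2n$. Let $P_k$ be the sum of the squares of rational generators of its ideal. Over any other field of characteristic zero, the finitely many coefficients involved generate a field that embeds in $\mathbb C$. □

If the entries of $\sigma$ are formal power series in $X$, let $[\sigma]\in\mathcal S$ be obtained by deleting the monomials outside $\mathcal P$. Put

$$Q_k(\sigma):=\det\big(G(0)^TG(0)\big)\,P_k([\sigma]).$$

We call a state $x$ of (1) *$k$-nondegenerate* if $Q_k(\sigma_x)\ne0$, where $\sigma_x$ is the Taylor series of $(f,G,h)$ at $x$. This is an open condition on finitely many derivatives at a single point.

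By a *valued field* we mean a field of characteristic zero that is complete for a non-Archimedean absolute value equal to $1$ on $\mathbb Q\setminus\{0\}$. Vectors over it carry the maximum norm. A power series with coefficients of absolute value at most $1$ can be expanded at any point $a$ with $|a|<1$.

**Lemma 4** *Let $\sigma$ be a system of power series over a valued field, with coefficients of absolute value at most $1$ and with $|Q_k(\sigma)|=1$. Then $\sigma$ has no ambiguity whose initial points have norm less than $1$.*

PROOF. Suppose it has one, with initial points $a,b$. In case (A2), take $b=a$. Let $r_\alpha\in\mathcal P$ be the remainder of $X^\alpha$ modulo the polynomials $((X_i-a_i)(X_i-b_i))^{k+1}$, $i=1,\dots,n$. The coefficient of $X^\nu$ in $r_\alpha$ is a homogeneous integer polynomial in $a,b$ of degree $|\alpha|-|\nu|$. If $X^\alpha\notin\mathcal P$, it vanishes at $a=b=0$.

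Replacing each $X^\alpha$ in $\sigma$ by $r_\alpha$ therefore gives a convergent sum $\hat\sigma\in\mathcal S$ with $|\hat\sigma-[\sigma]|<1$. It has the same Taylor polynomials of order $k$ as $\sigma$ at $a$ and $b$. Thus $P_k(\hat\sigma)=0$, which gives $|Q_k(\sigma)|<1$, a contradiction. □

We will apply this lemma after shifting the initial time. Let $x(t)$ be a trajectory over a field $K$ with $x(0)=0$. Let $E\subset K((t))$ be a field containing $K$ and closed under $d/dt$. Assume that $E$ contains the components of $x$ and $u$, and $\phi(x)$ for every partial derivative $\phi$, of any order, of an entry of $\sigma$. Let $\iota$ embed $E$ in a valued field $L\supset K$, fixing $K$, with $|\iota x|<1$ and $\iota(\phi(x))=\phi(\iota x)$. For $e\in E$, set

$$e^\iota(s):=\sum_{j\ge0}\iota(e^{(j)})\frac{s^j}{j!}. \tag{4}$$

This is a ring homomorphism taking $d/dt$ to $d/ds$, and the chain rule gives $\phi(x)^\iota=\phi(x^\iota)$. Hence $x^\iota$ is a trajectory over $L$, starting at $\iota x$, with output $y^\iota$. It is moving if $x\ne0$.

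**Lemma 5** *Let $\sigma$ be a system of power series over a field $K$ of characteristic zero, with $Q_k(\sigma)\ne0$. Let $x(t)$ be a trajectory starting at $0$, with output $y(t)$.*

*(a) No other trajectory starting at $0$ has the output $y$.*

*(b) Suppose that $x\ne0$ and that a subring $O\subset K$ contains the coefficients of $\sigma$ and $y$. Then there is $F\in O[[t,X]]^n$ with $F(t,x(t))=0$ and $\det F_X(t,x(t))\neq0$.*

PROOF. Take $E=L=K((t))$ with the $t$-adic absolute value, and let $\iota$ be the identity. Lemma 4 applies to $\sigma$. If two distinct trajectories have the same output, one of them is nonzero, and their shifts (4) give (A1). This proves (a).

For (b), let $I$ be the ideal of series in $O[[t,X]]$ vanishing along $(t,x(t))$. All gradients below are evaluated along this curve. We must show that

$$V:=\{\xi\in E^n: H_X\xi=0\text{ for all }H\in I\}$$

is zero. The components of $h(X)-y(t)$ lie in $I$, so $Dh(x)V=0$. We claim that

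$$\dot\xi-A\xi\in V+G(x)E^m\qquad\text{for all }\xi\in V. \tag{5}$$

The calculation is the one underlying the zero dynamics algorithm [9, Section 6.1]. A covector annihilating the right side of (5) is a finite sum $\sum c_j(H_j)_X$, with $H_j\in I$, that annihilates $G(x)$. These linear conditions on $c$ have coefficients in $O[[t,X]]/I$. After clearing denominators, their solution space has a basis with entries in that ring. The annihilator is therefore spanned by gradients $H_X$ with $H\in I$ and all $L_{g_i}H\in I$.

For such an $H$, differentiating $H(t,x(t))=0$ shows that $H_t+L_fH\in I$. Differentiating $H_X\xi=0$ then gives

$$0=H_X(\dot\xi-A\xi)+\Big((H_t+L_fH)_X+\sum_i u_i(L_{g_i}H)_X\Big)\xi=H_X(\dot\xi-A\xi).$$

This proves (5).

If $V\ne0$, let the columns of $\Xi$ be a basis of $V$. By (5), $\dot\Xi=A\Xi+\Xi C+G(x)W$ for some matrices $C,W$ over $E$. Solve $c'=-C^\iota c$ in power series, with $c(0)\neq0$. Then $\Xi^\iota c$ is a variation along $x^\iota$ that gives (A2), contrary to Lemma 4. □

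We also need a known fact about derivations (cf. [2, Chapter 6]). Recall that the absolute value and any derivation of a valued field extend uniquely to its algebraic closure.

**Lemma 6** *If a derivation $\partial$ satisfies $|\partial a|\le|a|$ on a valued field $L_0$, it does so on the algebraic closure of $L_0$.*

PROOF. We use induction on the degree $d$ of $a$, for all $L_0$ at once. Let $d>1$. The mean of the conjugates of $a$ lies in $L_0$ and has absolute value at most $|a|$. Subtracting it, we may assume that the conjugates sum to zero. The number $e$ of conjugates $a'$ with $|a'-a|<|a|$ is then less than $d$.

Let $P$ be the minimal polynomial of $a$. If $e=1$, then $|P'(a)|=|a|^{d-1}$, and applying $\partial$ to $P(a)=0$ gives the bound. If $e>1$, the reduction of $a^{-d}P(aW)$ to the residue field has a multiple root at $1$. Hence $P'$ has a root $b$ with $|b-a|<|a|$. By induction the bound holds on $L_0(b)$. All conjugates of $a$ over $L_0(b)$ have the same distance from $b$, so $a$ has degree at most $e$ over this field. The induction hypothesis applies again. □

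The next proposition is the central step.

**Proposition 1** *Let $O\supset\mathbb Q$ be a valuation ring of a field $K$. Let $\sigma$ have entries in $O[[X]]$, with $Q_k(\sigma)$ a unit of $O$. If a trajectory $x(t)$ over $K$ starts at $0$ and has output $y\in O[[t]]^p$, then $x\in O[[t]]^n$.*

PROOF. Suppose that $x\notin O[[t]]^n$. The matrix $G^TG$ is invertible over $O[[X]]$, and

$$u=\big((G^TG)^{-1}G^T\big)(x)\,(\dot x-f(x)). \tag{6}$$

For the elementary facts about valuation rings used below, see [15, §10].

*Step 1: reduction to a valued field.* The ring $O'=O[x_{[1]},x_{[2]},\dots]$ is a valuation ring whose maximal ideal $\mathfrak m'$ lies in $O$. By (6), it contains the coefficients of $u$. Replacing $O\subset K$ by $O/\mathfrak m'\subset O'/\mathfrak m'$, we may assume that

$$K=O[x_{[1]},x_{[2]},\dots]\ne O.$$

Take $F$ from Lemma 5, and write $\det F_X(t,x(t))=ct^e+\cdots$ with $c\ne0$. For $j>e$, let $\bar x$ consist of the terms of $x$ of degree less than $j$. Then

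$$F(t,\bar x)+F_X(t,\bar x)(x-\bar x)\equiv0\pmod{t^{2j}}.$$

Multiply by the adjugate of $F_X(t,\bar x)$ and take the coefficient of $t^{j+e}$. This shows that $cx_{[j]}$ has components in $O[x_{[1]},\dots,x_{[j-1]}]$. Hence $K=O[x_{[1]},\dots,x_{[e]},1/c]$.

Since $O$ is a valuation ring, it follows that $K=O[1/\pi]$ for one nonunit $\pi\in O$. The radical of $\pi O$ is then the smallest nonzero prime of $O$. Localizing at it gives a valuation ring of rank one. This ring is not $K$, so it does not contain all the coefficients of $x$. Passing to a completed algebraic closure, we may assume that $K$ is an algebraically closed, nontrivially valued field and that $O=\{a:|a|\le1\}$.

*Step 2: the analytic curve containing the trajectory.* Choose $\lambda,\mu\in K$ with

$$0<|\mu|<|\lambda|^k<1. \tag{7}$$

Let $\mathcal T=K\langle t/\mu,X/\lambda\rangle$ be the Tate algebra of power series in $t/\mu$ and $X/\lambda$ whose coefficients tend to zero. Its Gauss norm is the largest absolute value of a coefficient. It contains $O[[t,X]]$. Let $\mathfrak p$ be the kernel of the substitution $X=x(t)$, and put $\mathcal A=\mathcal T/\mathfrak p\subset K[[t]]$.

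We use the following facts from [3, §§5.2, 6.1, 6.2, 7.1].

1. A Tate algebra in $d$ variables is a regular, integrally closed Noetherian domain of dimension $d$. Its ideals are closed, so its quotients are Banach algebras for the quotient norm $\|\cdot\|$.
2. A quotient $\mathcal A$ that is a domain of dimension one admits a continuous embedding $K\langle\tau\rangle\to\mathcal A$ making it a finite $K\langle\tau\rangle$-module.
3. For any such embedding and any $a\in\mathcal A$, the minimal polynomial $W^d+b_1W^{d-1}+\dots+b_d$ of $a$ has coefficients in $K\langle\tau\rangle$. With the Gauss norm on the right,
$$\lim_{j\to\infty}\|a^j\|^{1/j}=\max_j|b_j|^{1/j}.$$

The $n$ components of $F$ lie in $\mathfrak p$ and have independent differentials modulo $\mathfrak p$. By regularity, $\mathfrak p$ has height at least $n$. Since $t$ is a nonzero nonunit of $\mathcal A$, we get $\dim\mathcal A=1$. Let $E$ be the fraction field of $\mathcal A$. The equation $F_t+F_X\dot x=0$ shows that $E$ is closed under $d/dt$, and (6) gives $u\in E^m$.

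Choose $\tau$ as in fact 2. Let $L_0$ be the completion of the fraction field of $K\langle\tau\rangle$ for the Gauss norm. Let $L$ be a finite extension of $L_0$ containing all conjugates of $E$. Below, $\iota$ ranges over the embeddings $E\to L$ that fix $K\langle\tau\rangle$. Fact 3 says that

$$\max_\iota|\iota a|=\lim_{j\to\infty}\|a^j\|^{1/j}\le\|a\|\qquad(a\in\mathcal A). \tag{8}$$

Thus each $\iota$ is continuous on $\mathcal A$, and $|\iota x|\le|\lambda|<1$. The shift (4) is therefore available.

The derivation $\partial=\dot\tau^{-1}d/dt$ of $E$ restricts to $d/d\tau$ on $K\langle\tau\rangle$. Indeed, the chain rule holds for polynomials in $\tau$, and it passes to limits because each coefficient in $t$ is a continuous functional on $\mathcal A$. The derivation $d/d\tau$ does not increase the Gauss norm, so it extends to $L_0$ with the same property. Lemma 6 gives

$$|\iota\partial a|\le|\iota a|\qquad(a\in E). \tag{9}$$

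*Step 3: $\mathcal A$ is a finite module over $K\langle t/\mu\rangle$.* We first show that $|\iota\partial x_i|<|\lambda|$ for all $i$ and $\iota$. Otherwise, by (9), equality holds for some $i$ and $\iota$. Put

$$\partial_i=(\partial x_i)^{-1}\partial,\qquad c_j=\iota(\partial_i^jy)/j!.$$

Since $y\in O[[t]]^p$, we have $\|y-y(0)\|\le|\mu|$. Hence (7)–(9) give

$$|c_j|\le|\mu|\,|\lambda|^{-j}<1\qquad(1\le j\le k).$$

Taylor's formula in the local parameter $x_i^\iota(s)-\iota x_i$ reads

$$y^\iota(s)=\iota y+\sum_{j\ge1}c_j\big(x_i^\iota(s)-\iota x_i\big)^j.$$

Replace $h$ by $h-\sum_{j=1}^kc_j(X_i-\iota x_i)^j$. The coefficients change by elements of absolute value less than $1$, so we still have $|Q_k|=1$. But the new output along the moving trajectory $x^\iota$ is constant modulo $s^{k+1}$. This contradicts Lemma 4.

Now let $w=x_i/\lambda$, with minimal polynomial $P(W)=W^d+b_1W^{d-1}+\dots+b_d$. Its conjugates have absolute value at most $1$, and their derivatives have absolute value less than $1$. Thus $|b_j|\le1$ and $|db_j/d\tau|<1$. Since nonzero integers have absolute value $1$, we obtain $|b_j-b_j(0)|<1$. Evaluating $P(w)=0$ at $t=0$ shows that $b_d$ has a zero in $O$. Hence $|b_d|<1$.

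Suppose that $|b_j|=1$ for some $j$, and take the largest such $j$. Modulo some nonzero nonunit $\varpi\in O$, we have $P\equiv W^{d-j}R(W)$, where $R\in O[W]$ is monic and $R(0)$ is a unit. These factors are coprime and have positive degrees. Hensel's lemma in the $\varpi$-adically complete unit ball of $K\langle\tau\rangle$ then factors $P$, which is impossible.

Thus all $|b_j|<1$. By fact 3, there is an exponent $r$ such that each $(X_i/\lambda)^r$ is congruent modulo $\mathfrak p$ to a series of norm less than $1$. Repeated substitution of these congruences converges geometrically. It expresses every element of $\mathcal A$ as a $K\langle t/\mu\rangle$-linear combination of the monomials $x^\alpha$ with all $\alpha_i<r$.

*Step 4: the curve has one sheet.* By Step 3, we may now take $\tau=t/\mu$ in Step 2. Two distinct embeddings $\iota,\iota'$ would differ on $x$, which generates $\mathcal A$ over $K\langle t/\mu\rangle$. They would agree on $y$ and all its derivatives. The trajectories $x^\iota$ and $x^{\iota'}$ would then give (A1), contrary to Lemma 4.

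Hence $E$ is the fraction field of $K\langle t/\mu\rangle$. This ring is integrally closed, so it equals $\mathcal A$. By (8), $|x_{[j]}|\,|\mu|^j\le|\lambda|<1$ for every $j$. Condition (7) allows $|\mu|$ to be arbitrarily close to $1$. Thus $|x_{[j]}|\le1$ for all $j$, a contradiction. □

We now return to real systems.

**Proposition 2** *There is an integer $N$, depending only on $n,m,p,k$, such that (1) has a continuous inverse of order $N$ near each $k$-nondegenerate state.*

PROOF. We may assume that $Q_k$ is not the zero polynomial. Treat the coefficients of $\sigma$ and $u$ as indeterminates. The coefficients of the trajectory $x$ starting at $0$, and of its output $y$, are polynomials in them. Put

$$\mathcal B=\mathbb Q[\sigma,1/Q_k,y_{[1]},y_{[2]},\dots].$$

By Proposition 1, the components of each $x_{[j]}$ lie in every valuation ring of $\mathbb Q(\sigma,u)$ that contains $\mathcal B$. The intersection of these rings is the integral closure of $\mathcal B$ [15, Theorem 10.4]. Hence each component satisfies a monic equation over $\mathcal B$.

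Next take a second indeterminate input, with trajectory $\tilde x$ and output $\tilde y$. In $\mathbb Q[\sigma,1/Q_k,u,\tilde u]$, let $\mathcal I$ be the ideal generated by all coefficients of $y-\tilde y$. By Lemma 5(a), each prime containing $\mathcal I$ contains the components of $x_{[1]}-\tilde x_{[1]}$. A power of each component therefore lies in $\mathcal I$, and only finitely many generators are needed to express these powers.

All these identities specialize to the Taylor coefficients of (1) at any nondegenerate state. Together with (6), the last ones give an $N_0\ge1$ such that $(x,\mathbf y^{N_0})$ determines $u$. Choose $N\ge N_0$ so that the monic equations for $x_{[1]},\dots,x_{[N_0]}$ involve only $\mathbf y^N$.

Let $C$ be a compact ball of nondegenerate states, and let $Z$ be the set of attainable pairs $(x,\mathbf y^N)$ with $x\in C$. Along a convergent sequence in $Z$, the monic equations bound $\dot x,\dots,x^{(N_0)}$. By (6), they also bound $u,\dots,u^{(N_0-1)}$. Every limit point of these input derivatives produces the limiting value of $\mathbf y^{N_0}$ at the limiting state. All limit points thus have the same $u$. Consequently $u$ extends to a continuous function on the closure of $Z$, and then, by Tietze's theorem, to the whole space. □

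## 4 Main result

**Theorem 1** *Let $U\subset\mathbb R^n$ be either empty or an open neighborhood of the origin on which Assumptions 1 and 2 hold at every step. Suppose that, for some fixed $k$, every state outside $U$ is $k$-nondegenerate. Then (1) is output-input stable if and only if it is weakly uniformly 0-detectable and, when $U$ is nonempty, $k^*<\infty$ on $U$.*

The choice $U=\mathbb R^n$ recovers [11, Theorem 1]. The choice $U=\emptyset$ removes both assumptions and the termination condition.

PROOF. Necessity follows from Lemmas 1 and 2. For sufficiency, Lemma 2 and Proposition 2 give continuous inverses of a common order on an open cover of $\mathbb R^n$. A partition of unity in $x$ combines them into a continuous inverse on $\mathbb R^n$. Now apply Lemma 1. □

Before showing that $U=\emptyset$ is the typical case for $p>2m$, we describe the obstruction for $p=2m$.

EXAMPLE 2. Let $n>m$. Write $x=(q,z)$, with $q=(\bar q,\zeta)\in\mathbb R^{m-1}\times\mathbb R$ and $z\in\mathbb R^{n-m}$. As a local model away from an equilibrium, consider

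$$\dot q=u,\qquad\dot z=(1,0,\dots,0),\qquad y=(\bar q,\ \zeta^2,\ \zeta\bar q,\ \zeta^3-\zeta z_1). \tag{10}$$

The solution with $\bar q=0$, $\zeta=\sqrt t$, and $z_1=t$ has output $(0,t,0,0)$. Its input is unbounded as $t\downarrow0$. □

**Lemma 7** *Fix a neighborhood of $0$. Every smooth affine system sufficiently $C^4$-close to (10) there has, for each $N$, a solution in that neighborhood along which $x$ and $\mathbf y^N$ are bounded and $u$ is unbounded.*

PROOF. Near $0$, we can solve for $u$ in terms of $x$ and $\dot q$. The remaining equations take the form $\dot z=a(x)+b(x)\dot q$, with $(a,b)$ close to the constant pair in (10). Put $t=s^2$. A polynomial $q(s)$ and a value $z(0)$ determine $z(s)$ through

$$z'=2s\,a(x)+b(x)q'.$$

Let $\Phi_j$ be the coefficient of $s^{2j+1}$ in $h(x(s))$. We will arrange that $\Phi_0=\dots=\Phi_N=0$ and $q_{[1]}\ne0$.

For (10), the output is even when $q=(0,s)$ and $z(0)=0$. Its first variation there is

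$$\big(\delta\bar q,\ 2s\,\delta\zeta,\ s\,\delta\bar q,\ 2s^2\delta\zeta-s\,\delta z_1(0)\big). \tag{11}$$

The coefficients of $s$ and $s^3$ show that $(\Phi_0,\Phi_1)$ is a submersion as a function of $x(0),q_{[1]},q_{[2]},q_{[3]}$. For a nearby system we can therefore solve $\Phi_0=\Phi_1=0$ with nearby values of these parameters. From now on, $x(0)$, $q_{[1]}$, and $q_{[2]}$ stay fixed.

We claim that adding $\delta q=s^ie$ to $q$, with $i\ge3$, changes the output by

$$s^i(A_0+A_{1,i}s+A_{2,i}s^2)e+O(s^{i+3}). \tag{12}$$

The matrices here depend only on the system, the fixed parameters, and $i$, and are close to those of (10) uniformly in $i$.

Terms nonlinear in $e$ are $O(s^{2i})$, so it suffices to linearize. The variable $\eta=\delta z-b(x)\delta q$ satisfies

$$\eta'=2s\,Da\,\delta x+(Db\,\delta x)q'-(Db\,x')\delta q,\qquad\eta(0)=0.$$

This has the form $\eta'=B_1(s)\eta+B_2(s)\delta q$. The first two Taylor coefficients of $B_1$ and $B_2$ are small and involve only the fixed parameters. Thus $\eta=O(s^{i+1})$. Its first two coefficients are small multiples of $e$, uniformly in $i$, since integration only divides by $i+1$ and $i+2$. The formula $\delta y=(h_q+h_zb)\delta q+h_z\eta$ proves the claim. It also gives $A_0=(h_q+h_zb)(x(0))$, so $A_0q_{[1]}=\Phi_0=0$.

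Suppose that $\Phi_0=\dots=\Phi_{j-1}=0$, where $j\ge2$. Add to $q$ the polynomial

$$\alpha q_{[1]}s^{2j-1}+es^{2j}+(e',0)s^{2j+1},\qquad\alpha\in\mathbb R,\quad e=(\bar e,e_m)\in\mathbb R^m,\quad e'\in\mathbb R^{m-1}.$$

Since $A_0q_{[1]}=0$, the earlier equations are preserved. By (12), $\Phi_j$ changes by

$$\alpha A_{2,2j-1}q_{[1]}+A_{1,2j}e+A_0(e',0).$$

For (10), formula (11) identifies this with the invertible map $(\alpha,e,e')\mapsto(e',2e_m,\bar e,2\alpha)$. It is therefore invertible for all $j$ on one neighborhood of (10), and we can make $\Phi_j=0$.

After finitely many steps, $h(x(s))=Y(s^2)+s^{2N+2}R(s)$, with $Y$ polynomial and $R$ smooth. Its first $N$ derivatives with respect to $t$ are bounded as $t\downarrow0$. On the other hand, $\dot q=q'(s)/(2s)$ is unbounded, and hence so is $u$. □

Let $\Sigma$ be the space of systems (1) with $\operatorname{rank}G(x)=m$ for all $x$, equipped with the Whitney $C^\infty$ topology.

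**Theorem 2** *Let $1\le m\le\min\{n,p\}$.*

*(a) If $p\ge\min\{2m+1,n+m\}$, there is an open and dense subset of $\Sigma$ whose members have continuous inverses on $\mathbb R^n$, of an order depending only on $n,m,p$. Each of them is output-input stable if and only if it is weakly uniformly 0-detectable.*

*(b) If $p<\min\{2m+1,n+m\}$, there is a nonempty open subset of $\Sigma$ whose members are weakly uniformly 0-detectable but not output-input stable.*

*(c) If $2m+1\le p<n+m$, there is a nonempty open subset of $\Sigma$ whose members are output-input stable although the rank of $Dh\,G$ is not constant.*

PROOF. (a) If $p\ge2m+1$, take $k=3n+p+1$. In a jet space of sufficiently high order, let $\mathcal Z$ be the zero set of $P_k$. By Lemma 3, its codimension exceeds $n+p$. The only other case is $n=m$, $p=2m$. There we let $\mathcal Z$ be the set of jets with $\operatorname{rank}Dh<m$, which has codimension $n+1$.

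In both cases $\mathcal Z$ is a closed algebraic set of codimension greater than $n$, and it does not contain all jets at which $f$ and $h$ vanish. The systems whose jets avoid $\mathcal Z$ everywhere form an open set. They have continuous inverses: in the first case by Proposition 2 and a partition of unity, and in the second by solving $\dot y=Dh\,f+Dh\,Gu$ for $u$. Lemma 1 gives the stated equivalence.

To prove density, first perturb a given system near $0$, keeping $f(0)=0$ and $h(0)=0$, so that its jet at $0$ avoids $\mathcal Z$. The jets of the resulting system $\sigma$ avoid $\mathcal Z$ on a closed ball around $0$. Thom's transversality theorem [6, Chapter II], applied to the finitely many strata of $\mathcal Z$, gives systems $\tilde\sigma$ arbitrarily close to $\sigma$ whose jets avoid $\mathcal Z$ everywhere. Let $\chi$ be a smooth function supported inside the ball and equal to $1$ near $0$. For $\tilde\sigma$ close enough, $\chi\sigma+(1-\chi)\tilde\sigma$ belongs to $\Sigma$ and its jets avoid $\mathcal Z$.

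For (b) and (c), we first show how to place a local model in an open set of detectable systems. Start with

$$\dot q=u,\qquad\dot z=-z,\qquad y=(q,0)\in\mathbb R^p,$$

where $z$ is absent if $n=m$. Choose $x^*=(q^*,z^*)$ with $|q^*|=1$ and, if $n>m$, $z^*\ne0$. In suitable coordinates centered at $x^*$, the dynamics are those of (10). Using a cutoff, alter the output inside a small closed ball $B$ around $x^*$ so that near $x^*$ it equals a prescribed model plus a constant, and so that $|y|\ge1/2$ on $B$.

Consider any member of $\Sigma$ within uniform $C^1$ distance $\varepsilon$ of this system. On $B$, its output is bounded away from zero. Outside $B$, it satisfies

$$y=(q,0)+O(\varepsilon|x|),\qquad
\dot y=(u,0)+O\big(\varepsilon(|x|+|u|)\big),\qquad
\dot z=-z+O\big(\varepsilon(|x|+|u|)\big).$$

For small $\varepsilon$, there is consequently a constant $c$ such that $|x|\le c(|z|+|y|)$ everywhere, and such that $|z|>c|\mathbf y^1|$ implies both $x\notin B$ and $\frac d{dt}|z|\le-\frac12|z|$. It follows that

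$$|z(t)|\le\max\big\{e^{-t/2}|z(0)|,\ c\|\mathbf y^1\|_{[0,t]}\big\}.$$

All these systems are therefore detectable.

(b) Use the first $p$ outputs of (10) as the model. If $n=m$, then $p\le2m-1$, so these outputs do not involve $z$. To any nearby system, append locally the omitted outputs of (10) and, if $n=m$, a state with $\dot z_1=1$. Lemma 7 applies to the enlarged system. The solutions it provides violate (3) for the system before enlargement, for every $N$. By Lemma 1, that system is not output-input stable.

(c) Use the model

$$y=(\bar q,\ \zeta^2,\ \zeta\bar q,\ \zeta z_1,\dots,\zeta z_{p-2m+1}),$$

which is defined because $p-2m+1\le n-m$. For $v\in\mathbb R^{m-1}$,

$$Dh\,G\begin{pmatrix}v\\1\end{pmatrix}=(v,\ 2\zeta,\ \zeta v+\bar q,\ z_1,\dots,z_{p-2m+1}).$$

As a function of $(x,v)$, this vanishes and is a submersion at $(x^*,0)$. Hence $Dh\,G$ has rank less than $m$ somewhere for every nearby system, while its rank at the origin is $m$. Intersect this open set of detectable systems with the open and dense set from (a). □

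## 5 Some extensions

The monic equation for $\dot x$ gives more than (3). On any compact set of $k$-nondegenerate states, it yields a polynomial bound

$$|u|\le c\,(1+|\mathbf y^N|)^M,$$

where $M$ and $N$ depend only on $n,m,p,k$.

When the output map is proper, detectability can also be replaced by a pointwise condition.

**Corollary 1** *Suppose that every state of (1) is $k$-nondegenerate and that $|h(x)|\to\infty$ as $|x|\to\infty$. Then (1) is output-input stable if and only if there is no $x\ne0$ with $h(x)=0$ and $f(x)\in\operatorname{im}G(x)$.*

PROOF. Such a state would give a constant solution violating (2).

Suppose there is none. Choose $N\ge k$ so that the monic equations for $\dot x,\dots,x^{(k)}$ involve only $\mathbf y^N$. Consider a sequence of states and input derivatives with $\mathbf y^N\to0$. The states are bounded by properness, and hence so are $u,\dots,u^{(k-1)}$. At any limit point we have $\mathbf y^k=0$. Nondegeneracy excludes (A2), so $\dot x=0$ there, and the hypothesis gives $x=0$.

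Thus $x\to0$ whenever $\mathbf y^N\to0$, and $x$ is bounded whenever $\mathbf y^N$ is. This gives $|x|\le\gamma(|\mathbf y^N|)$ for some $\gamma\in\mathcal K_\infty$. Theorem 1 applies with $U=\emptyset$. □

The polynomial $Q_k$ can in principle be computed by elimination, and the identities in Proposition 2 can then be found by a finite search. Our proof gives no explicit bound on the order $N$, and finding one remains open. For $p\le2m$, Lemma 3 does not guarantee that nondegenerate states exist. When also $n>m$, Theorem 2(b) shows that any condition guaranteeing the input-bounding property must exclude an open set of systems.
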